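# Nearly Isometric Families of Measures and the Optimality of Entropy Rates of Convergence

Claude

*Autonomous unpublished manuscript*

Consider an arbitrary family $M$ of probability measures that is totally bounded in $L_1$, and let $0<\eta\le 1/2$. A second family is constructed whose $L_1$ distances agree with those of $M$ within a factor $1-\eta$. For this family the upper bound given by local entropy is attained at all accuracies simultaneously, up to constants $e^{O(1/\eta)}$. When the entropy has polynomial order, Yatracos' minimum distance estimator is therefore rate optimal for the second family. An example shows that the exponential dependence on $1/\eta$ is necessary. When $M$ consists of the translates of a unimodal density over a bounded interval, the second family can also be taken to be a translation family.

*Key words and phrases.* Minimax lower bounds, Kolmogorov's entropy, Le Cam's dimension, $L_1$ distance, translation families.

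## 1. Introduction

Yatracos (1985) showed that a totally bounded family of measures with $L_1$ entropy $H(a)$ can be estimated at the rate $a_n$ given by $na_n^2=H(a_n)$. This bound uses nothing but the metric. It is sharp for smooth densities, but it loses a logarithm for the double exponential and a power of $n$ for a singular translation family of Dacunha-Castelle. The logarithm is removed by another metric quantity, Le Cam's dimension. In Section 5.1 of that paper the larger loss is attributed to special features of the measures. One may ask whether a finer use of the metric would remove this loss too, at least for some metric spaces.

We prove that Le Cam's dimension cannot be improved upon for any totally bounded family, as long as the distances are specified up to a fixed relative error $\eta>0$. Every such family has a nearly isometric copy that is as hard to estimate as its dimension permits. No regularity is assumed. The lower bound concerns the copy; the original family may be much easier.

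Section 2 contains definitions, two known bounds and a review of earlier work. The copy is constructed in Section 3. In Section 4 we show that our constants must depend exponentially on $1/\eta$. Translation families, including Dacunha-Castelle's, are treated in Section 5. Section 6 has two remarks on the limits of the construction.

## 2. Notations. Definitions. Known bounds

Throughout, $M=\{P_s;\ s\in\Theta\}$ has at least two members, and $d(s,t)=\|P_s-P_t\|\in[0,2]$ is the $L_1$ distance. We assume that $(\Theta,d)$ is a totally bounded metric space. In particular $M$ is dominated. Balls $B(s,r)$ are closed, logarithms are natural, and $K(P,Q)$ is the Kullback–Leibler divergence.

For a density $p$ with respect to a $\sigma$-finite measure $\nu$, write $[p]=\{(x,y):0<y<p(x)\}$. If $\lambda$ is the product of $\nu$ and Lebesgue measure, then
$$\lambda([p])=1,\qquad \lambda([p]\triangle[p'])=\|p-p'\|. \tag{1}$$

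**DEFINITION.** A family $M'=\{Q_s;\ s\in\Theta\}$ of probability measures, on any sample space, is an *$\eta$-copy* of $M$ if
$$(1-\eta)\,d(s,t)\le\|Q_s-Q_t\|\le d(s,t)\quad\text{for all } s,t.$$
We denote by $n(M',a)$ the least $n\geq 0$ for which some estimator satisfies $\sup_\theta Q_\theta^n[d(\hat\theta_n,\theta)\ge a]\le 1/4$.

**DEFINITION.** Let $e^{H(a)}$ be the least number of balls of radius $a$ covering $\Theta$. Let $e^{D(a)}$ be the largest cardinality of a subset whose distinct points are at distances in $[a,4a]$. Put
$$S(a)=\sup_{b\ge a}D(b)/b^2 .$$

The function $D$ is a version of Le Cam's dimension, or local entropy. Taking a maximal $b$-separated subset shows that
$$\text{a ball of radius } 2b \text{ is covered by } e^{D(b)} \text{ balls of radius } b. \tag{2}$$

The first lemma is the known refinement of Yatracos' bound by the method of Le Cam (1973) and Birgé (1983, 2006). We prove it in the form needed here.

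**LEMMA 1.** *If $\eta\le1/2$, every $\eta$-copy satisfies $n(M',9a)\le\lceil 640\,S(a)\rceil$.*

**PROOF.** Take a maximal set $T$ with mutual distances at least $a$. For each pair $\{s,t\}$ in $T$ choose a set $A$ maximizing $|Q_s(A)-Q_t(A)|$. Prefer the member whose probability for $A$ is closer to the observed frequency, breaking ties by a fixed rule. Let $\hat\theta_n$ be a point of $T$ that is preferred to all points of $T$ at distance at least $8a$ from it, or an arbitrary point if there is none.

Choose $s\in T$ with $d(s,\theta)<a$, and let $d(s,t)\ge 8a$. Then $t$ is preferred to $s$ only if the frequency deviates from its mean, in a given direction, by at least $d(s,t)/8-a/2\ge d(s,t)/16$. By Hoeffding's inequality this has probability at most $\exp\{-n\,d^2(s,t)/128\}$.

Put $y_j=4^ja^2S(a)$. By (2), the shell $2^ja\le d(s,t)<2^{j+1}a$ contains at most $\exp\sum_{i=0}^j D(2^ia)\le\exp(4y_j/3)$ points of $T$. If it is nonempty, then $y_j\ge D(2^ja)\ge\log2$. For $n\ge640S(a)$ and $j\ge 3$, the shell contributes at most $e^{-3y_j}$ to the union bound. The total is at most $\sum_{i\ge0}2^{-3\cdot4^i}<1/4$. Outside this event $s$ is an admissible choice of $\hat\theta_n$, and every admissible choice is at distance less than $8a$ from $s$. ∎

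**LEMMA 2 (Fano).** *Let $T\subset\Theta$ have at least two points, with mutual distances at least $a$, and suppose $K(Q_s,Q_t)\le\kappa$ on $T$. Then $n(M',a/2)\ge(\log|T|)/(6\kappa)$.*

Indeed, Fano's inequality gives $n\kappa\ge\log|T|-\frac14\log(|T|-1)-0.563\ge\frac16\log|T|$.

Lower bounds matching entropy bounds were obtained by Birgé (1983) and Yang and Barron (1999), under conditions that tie the loss to the Kullback–Leibler divergence on a large part of the family. These results show that Yatracos' bound is attained by *some* families, such as Hölder classes. Jia, Polyanskiy and Wu (2023) verified a condition of this kind for Gaussian mixtures with Hellinger loss. Jung and Gao (2026) treated those mixtures in $L_1$, and remarked that they know of no general entropic lower bound for that loss. Compton and Valiant (2025) constructed translation families in which the two-point testing rate cannot be attained. In the problem considered here the whole metric space is prescribed, and it is arbitrary.

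## 3. Construction of the copy

We cut $\Theta$ into nested pieces, one for each scale. Each piece is then represented by functions whose supremum norm is proportional to its scale. Cutting along balls of random radius is a device from metric embedding theory; see Bartal (1996) and Fakcharoenphol, Rao and Talwar (2004). The difficulty is that an error $\eta$ at each of infinitely many scales must add up to $O(\eta)$. We arrange this by making each boundary avoid all smaller balls.

Fix $0<\varepsilon\le1/18$ and put
$$R=e^{1+1/\varepsilon},\qquad \Gamma=100R/\varepsilon^2,\qquad r_k=8\Gamma^{-k}\quad(k\ge0).$$
Let $c_1,c_2,\dots$ be any points of $\Theta$. For $k\ge1$ define
$$G_k=[r_k,Rr_k]\setminus\bigcup_{j>k}\big[d(c_k,c_j)-2Rr_j,\ d(c_k,c_j)+2Rr_j\big].$$
The deleted intervals have total length at most $4Rr_k/(\Gamma-1)\le r_k$, so $\int_{G_k}d\rho/\rho\ge1/\varepsilon$. Choose independent radii $\rho_k\in G_k$ with densities proportional to $1/\rho$. These densities are at most $\varepsilon/\rho$. Set $Z_k=B(c_k,\rho_k)$ and $Z_0=\Theta$. By the definition of $G_k$,
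$$\text{for } j>k,\ \ B(c_j,2Rr_j)\text{ is contained in } Z_k\text{ or disjoint from it.} \tag{3}$$

To each $s\in\Theta$ we attach points $s_0,s_1,\dots$ as follows. If $s\notin Z_k$, put $s_k=c_k$. If $s\in Z_k$, put $s_k=c_j$, where $j$ is the least index greater than $k$ with $s\in Z_j$; if there is no such index, put $s_k=s$. By (3), $s_k\in Z_k$ in all cases. For fixed $s$, the point $s_k$ is a countably valued measurable function of the radii. Define
$$d_Z(s,t)=\sum_{k\ge0}d(s_k,t_k).$$

**LEMMA 3.** *For all $s,t$ we have $d_Z(s,t)\ge d(s,t)$ and $E\,d_Z(s,t)\le(1+6\varepsilon)\,d(s,t)$. If $s,t\in B(c_k,r_k)$, then $s_i=t_i$ for all $i<k$.*

**PROOF.** The series
$$P_{s_0}+\sum_{k\ge1}(P_{s_k}-P_{c_k})$$
telescopes along the indices $k$ with $s\in Z_k$, and it converges in $L_1$ to $P_s$. The triangle inequality gives the first assertion. For the last assertion, both points lie in $Z_k$, and by (3) they lie in the same balls $Z_i$, $i<k$.

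For the second assertion let $s\ne t$. Say that $Z_j$ *separates* if it contains exactly one of the two points. We claim that
$$d_Z(s,t)\le d(s,t)+2\sum_{j:\ Z_j\text{ separates}}\rho_j. \tag{4}$$
Let $i$ be the largest index with $s,t\in Z_i$. By (3) no ball of smaller index separates, so $s_k=t_k$ for $k<i$. For $j>i$, the term $d(s_j,t_j)$ is at most $\rho_j$ if $Z_j$ separates, and is zero otherwise. Finally, $s_i$ is either $s$ or the center of a separating ball containing $s$. The same holds for $t_i$, with a different ball. This proves (4).

The radii for which $Z_j$ separates form an interval of length at most $d(s,t)$. Hence
$$E[\rho_j;\ Z_j\text{ separates}]\le\varepsilon\min\{d(s,t),Rr_j\}.$$
Call $j$ *active* if the left side is positive. If $j$ is active and $Rr_j\ge d(s,t)$, then both points lie in $B(c_j,2Rr_j)$, and by (3) no smaller index is active. So at most one active index has $Rr_j\ge d(s,t)$. The others contribute a geometric series with sum at most $2\varepsilon d(s,t)$. The sum in (4) therefore has expectation at most $3\varepsilon d(s,t)$. ∎

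The next lemma is a variant of the random sampling used to represent $L_1$ distances at a single scale, as in Kushilevitz, Ostrovsky and Rabani (2000).

**LEMMA 4.** *Let $I(A)$ be the indicator that a Poisson process of intensity $\lambda/L$ has a point in $A$. If $\lambda(A),\lambda(B)\le\varepsilon L$, then*
$$(1-2\varepsilon)\,\lambda(A\triangle B)\le L\,E|I(A)-I(B)|\le\lambda(A\triangle B).$$

**PROOF.** The event $I(A)>I(B)$ has probability $e^{-\lambda(B)/L}(1-e^{-x})$, where $x=\lambda(A\setminus B)/L$. This lies between $e^{-2\varepsilon}x$ and $x$. Add the symmetric term. ∎

**THEOREM 1.** *There is an absolute constant $C$ with the following property. For every totally bounded $M$ and every $0<\eta\le1/2$ there is an $\eta$-copy $M'$ such that, with $\gamma=e^{-C/\eta}$,*
$$n(M',\gamma a)\ge\gamma\,S(a)\qquad\text{for all } a>0 .$$

**PROOF.** Take $\varepsilon=\eta/9$. For $k\ge0$, let $T_k$ be a largest set among those whose mutual distances lie in $[b,4b]$ for some $b\in(r_{k+1}/4,r_k/4]$. For $k\ge1$ choose $c_k\in T_k$, so that $T_k\subset B(c_k,r_k)$, and carry out the construction above.

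Let $p_s$ be densities for $M$. Put $L_0=1/\varepsilon$ and $L_k=Rr_k/\varepsilon$ for $k\ge1$. Take a probability space $\Omega$ carrying the radii and, independently of them, Poisson processes of intensities $\lambda/L_k$, with indicators $I_k$. Define
$$Y_0(s)=L_0I_0([p_{s_0}]),\qquad Y_k(s)=L_kI_k([p_{s_k}]\triangle[p_{c_k}])\quad(k\ge1),\qquad Y(s)=\sum_{k\ge1}Y_k(s).$$
Since $d(s_k,c_k)\le Rr_k$, Lemma 4 applies conditionally on the radii. With (1) it gives, for $k\ge 0$,
$$(1-2\varepsilon)\,E\,d(s_k,t_k)\le E|Y_k(s)-Y_k(t)|\le E\,d(s_k,t_k). \tag{5}$$
The differences $Y_k(s)-Y_k(t)$ take only the values $0$ and $\pm L_k$. Comparing the first nonzero one with the sum of the later ones, we get at every point of $\Omega$
$$|Y(s)-Y(t)|\ge(1-2/\Gamma)\sum_{k\ge1}|Y_k(s)-Y_k(t)|. \tag{6}$$

Now $EY_0(s)=(1-e^{-\varepsilon})/\varepsilon=1-\beta$, where $\beta\ge\varepsilon/3$ does not depend on $s$. Also $0\le Y(s)\le2L_1\le\beta$. Give $\Omega\times\{0,+,-\}$ the product of the probability on $\Omega$ and counting measure. Then
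$$\tilde q_s(\cdot,0)=Y_0(s),\qquad \tilde q_s(\cdot,\pm)=\tfrac12\big(\beta\pm Y(s)\big)$$
defines a probability density, and
$$\|\tilde q_s-\tilde q_t\|=E|Y_0(s)-Y_0(t)|+E|Y(s)-Y(t)|.$$
By (5), (6) and Lemma 3, this lies between $(1-3\varepsilon)d(s,t)$ and $(1+6\varepsilon)d(s,t)$. The densities
$$q_s=(1-6\varepsilon)\tilde q_s+2\varepsilon$$
therefore define an $\eta$-copy $M'$.

Let $s,t\in T_k$. By Lemma 3, $Y_i(s)=Y_i(t)$ for $i<k$. Hence $|q_s-q_t|\le Rr_k/\varepsilon$ everywhere, and this bound also holds for $k=0$. Since $q_t\ge2\varepsilon$,
$$K(Q_s,Q_t)\le\int\frac{(q_s-q_t)^2}{q_t}\le\frac{3R^2r_k^2}{2\varepsilon^3}\le\Gamma^2r_k^2 .$$

Finally, let $b\ge a$ with $D(b)>0$. Then $b\le2$, so $r_{k+1}<4b\le r_k$ for some $k\ge0$. The set $T_k$ has at least $e^{D(b)}$ points, with mutual distances at least $a/\Gamma$. Moreover $r_k\le4\Gamma b$. Lemma 2 gives
$$n\big(M',a/(2\Gamma)\big)\ge\frac{D(b)}{96\,\Gamma^4b^2}.$$
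Take the supremum over $b$, and note that $96\Gamma^4\le e^{C/\eta}$. ∎

Lemma 1 and Theorem 1 identify $S$, up to constants in its argument and its value, as the best sample size bound valid for all $\eta$-copies of a given family. We now return to Kolmogorov's entropy. Let $a_n=\inf\{a>0:H(a)\le na^2\}$ be Yatracos' rate.

**COROLLARY 1.** *Suppose that $H(a)\ge2H(2^ja)$ for some integer $j\ge1$ and all small $a$. This holds, for example, if $H(a)\asymp a^{-p}$ with $p>0$. Then for the copy of Theorem 1 there is $c>0$ such that, for all large $n$ and every estimator,*
$$\sup_\theta Q_\theta^n[d(\hat\theta_n,\theta)\ge c\,a_n]>1/4 .$$

**PROOF.** By (2), for small $a$,
$$H(a)/2\le H(a)-H(2^ja)\le\sum_{i<j}D(2^ia)\le 4^ja^2S(a)/3 .$$
For $0<\tau<1$, monotonicity gives $H(\tau a_n)\ge na_n^2$. So $S(\tau a_n)\ge n/(4^j\tau^2)$ for large $n$. Choose $\tau$ with $4^j\tau^2<\gamma$, and put $c=\gamma\tau$. ∎

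The entropy of the copy is at most $H$, so Yatracos' estimator attains the rate $a_n$ there.

*An application.* Let $M$ consist of the uniform distributions on the convex subsets of the unit square with area at least $1/2$. Here $H(a)\asymp a^{-1/2}$ (Bronshtein, 1976), and the minimax rate is $n^{-2/3}$ (see Mammen and Tsybakov, 1995). By Corollary 1 there is a family with the same distances, to within one percent, whose minimax rate is $n^{-2/5}$.

## 4. Dependence on the precision of the distances

The factor $e^{-C/\eta}$ comes from the range of the random radii. We show that no other construction avoids it.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. For every $0<\eta\le1/20$ there are a finite family $M$, a number $a>0$ and an integer*
$$n\le C\,2^{-1/(20\eta)}S(a)$$
*such that, in every $\eta$-copy of $M$ and for every $\theta$, the maximum likelihood estimator based on $n$ observations equals $\theta$ with probability at least $3/4$.*

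Put $k=\lfloor1/(20\eta)\rfloor$ and $m=4^k$. Let $\Theta$ consist of the $m$-element subsets of $\{1,\dots,N\}$, where $N$ will be large, and let $P_s$ be uniform on $s$. Then $d(s,t)=2|s\setminus t|/m$. Take $a=2/m$. The sets containing $m-1$ given elements are at mutual distance $a$, so
$$S(a)\ge\tfrac14m^2\log(N-m+1). \tag{7}$$

Fix an $\eta$-copy with densities $q_s$, and put $h^2(s,t)=\int(\sqrt{q_s}-\sqrt{q_t})^2$. The following lemma shows that the copy cannot make all Hellinger distances in a large equilateral configuration small. Its dyadic summation, which loses a logarithm, is familiar from the theory of quasi-linear maps (Kalton, 1978).

**LEMMA 5.** *Let $x_t=F\cup A_t$, $0\le t\le m$, be points of $\Theta$, where $F,A_0,\dots,A_m$ are disjoint and $|A_t|=i$ with $1\le i\le\sqrt m$. Then $\max_t h^2(x_0,x_t)>1/(1600m)$.*

**PROOF.** Let $v=2^l$ be the largest power of two with $vi\le m-i$, and put $u=2i/m$. Then $l\le2k$ and $vu>1/2$. Choose disjoint subsets $B_1,\dots,B_v$ of $F$, each of size $i$. For $I\subset\{1,\dots,v\}$, obtain $y_I$ from $x_0$ by replacing $B_t$ with $A_t$ for every $t\in I$. Then $d(y_I,y_J)=u|I\triangle J|$, and the three points $x_0,x_t,y_{\{t\}}$ are at mutual distance $u$.

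Put $V_t=[q_{x_t}]\triangle[q_{x_0}]$ and $W_I=[q_{y_I}]\triangle[q_{x_0}]$. We use (1) and the identities
$$2\lambda(A\cap B)=\lambda(A)+\lambda(B)-\lambda(A\triangle B),\qquad 2\lambda(A\setminus B)=\lambda(A)-\lambda(B)+\lambda(A\triangle B).$$
They give $\lambda(V_t\cap W_{\{t\}})\ge(\frac12-\eta)u$. They also show that, if $J$ is the disjoint union of $I$ and $I'$, each of the sets
$$W_I\cap W_{I'},\qquad W_I\setminus W_J,\qquad W_{I'}\setminus W_J$$
has measure at most $\eta u|J|/2$.

Define $U_{\{t\}}=V_t\cap W_{\{t\}}$. For a dyadic interval $J$ with halves $I,I'$, define $U_J=(U_I\cup U_{I'})\cap W_J$. Then
$$\lambda(U_J)\ge\lambda(U_I)+\lambda(U_{I'})-\tfrac32\eta u|J|.$$
Summing over the $l$ levels, we obtain
$$\lambda\Big(\bigcup_{t=1}^vV_t\Big)\ge\lambda(U_{\{1,\dots,v\}})\ge vu\big(\tfrac12-\eta-\tfrac32\eta l\big)\ge\tfrac18 .$$

On the other hand, let $G=\max_{t\le v}|\sqrt{q_{x_t}}-\sqrt{q_{x_0}}|$. By the Cauchy–Schwarz inequality,
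$$\lambda\Big(\bigcup_{t=1}^vV_t\Big)\le2\int\max_{t\le v}|q_{x_t}-q_{x_0}|\le4\|G\|_2+2\|G\|_2^2 .$$
Hence $\|G\|_2>1/40$. The lemma follows from $\|G\|_2^2\le\sum_{t=1}^v h^2(x_0,x_t)$ and $v\le m$. ∎

**PROOF OF THEOREM 2.** Fix $\theta$. Call $t$ *exceptional* if $1\le|t\setminus\theta|\le\sqrt m$ and $h^2(\theta,t)\le1/(6400m)$.

There are at most $m!\,m^m$ exceptional points. Otherwise the sunflower lemma of Erdős and Rado (1960) provides $m+1$ of them of the form $F\cup A_t$, with $F,A_0,\dots,A_m$ disjoint. One of the $A_t$ misses $\theta$, so their common size is at most $\sqrt m$. The triangle inequality for $h$ then contradicts Lemma 5.

Let $j=|t\setminus\theta|\ge1$. There are at most $N^{2j}$ such points $t$. Each satisfies $h(\theta,t)\ge\|Q_\theta-Q_t\|/2\ge j/(2m)$. Considering separately $j>\sqrt m$ and $j\le\sqrt m$, we see that every nonexceptional $t$ has
$$h^2(\theta,t)\ge j/(6400\,m^{3/2}).$$
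By Markov's inequality for the square root of the likelihood ratio, the likelihood at $t$ reaches that at $\theta$ with probability at most $\exp\{-nh^2(\theta,t)/2\}$. For $n=\lceil38400\,m^{3/2}\log N\rceil$, the probability of error is thus at most
$$\sum_{j\ge1}N^{-j}+m!\,m^m\exp\{-n/(8m^2)\}.$$
This is less than $1/4$ once $N$ exceeds a bound depending only on $m$. For large $N$, (7) shows that $n/S(a)$ is at most an absolute constant times $m^{-1/2}=2^{-k}$. ∎

## 5. Translation families

The copy of Theorem 1 need not retain any structure of $M$. For the translates of a unimodal density we can stay within translation families.

Let $f$ be a unimodal density on $\mathbb R$, possibly unbounded, and let $M=\{f(\cdot-\theta);\ \theta\in[0,1]\}$. Other bounded intervals reduce to this one by scaling. Write $f_h=f(\cdot-h)$ and $\omega(h)=\|f-f_h\|$ for $h\ge0$. If $\ell(y)$ is the length of the interval $\{f>y\}$, then
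$$\omega(h)=2\int_0^\infty\min\{h,\ell(y)\}\,dy. \tag{8}$$
So $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. Put $\sigma=\omega(1)/2\in(0,1]$ and fix $0<\varepsilon\le1/16$.

The first lemma uses the discretization of a modulus of continuity due to Oskolkov (1977).

**LEMMA 6.** *Let $J$ be the least integer with $(1+\varepsilon)^{-J}\le\varepsilon$. There are finite or infinite sequences $1=h_0>h_1>\cdots>0$ and $w_j\ge0$, with $\sum w_j=2\sigma$, such that $\varphi(h)=\sum_jw_j\min\{h/h_j,1\}$ satisfies $(1-\varepsilon)\omega\le\varphi\le\omega$ on $[0,1]$. For each $h\in(0,1]$, the terms outside some set of $2J$ consecutive indices have sum at most $2\varepsilon\omega(h)$.*

**PROOF.** Let $h_{j+1}$ be the largest $h\in(0,h_j)$ for which
$$\omega(h)\le\frac{\omega(h_j)}{1+\varepsilon}\qquad\text{and}\qquad\frac{\omega(h)}h\ge(1+\varepsilon)\frac{\omega(h_j)}{h_j}.$$
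One of the two is then an equality. If there is no such $h$, the second inequality never holds, and we stop.

Let $\varphi$ interpolate $\omega$ linearly at these nodes and at $0$. It is concave and nondecreasing, so it has the stated form, and $\varphi\le\omega$. Between consecutive nodes, either $\omega(h)$ or $\omega(h)/h$ varies by a factor at most $1+\varepsilon$. Since $\varphi(h)$ is nondecreasing and $\varphi(h)/h$ is nonincreasing, it follows that $\omega\le(1+\varepsilon)\varphi$.

Given $h$, let $i$ be the largest index with $h\le h_i$. The terms with $j>i+J$, if any, have sum at most $\omega(h_{i+J+1})\le\varepsilon\omega(h)$. The terms with $j\le i-J$, if any, have sum at most $h\,\omega(h_{i-J})/h_{i-J}\le\varepsilon\omega(h)$. ∎

**LEMMA 7.** *There is an integer $m_0=m_0(\varepsilon)\geq 1$ with the following property. For each $0<\ell\le1$ there is a density $u$, supported in $[0,10m_0/\sigma]$, such that for all $h\ge0$*
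$$1-\varepsilon\le\frac{\|u-u_h\|}{2\min\{h/\ell,1\}}\le1\quad(h>0),\qquad \|u-u_h\|_\infty\le\frac{3\sigma}{\varepsilon^2}\min\{h/\ell,1\}.$$

**PROOF.** For $m\ge m_0(\varepsilon)$ there is $A\subset\{1,\dots,m\}$ with $|A|\ge\varepsilon m/3$ and $|A\cap(A+t)|\le\varepsilon^2m/3$ for all integers $t\ne0$. To see this, select each point independently with probability $\varepsilon/2$. By the bounded differences inequality, the probability of failure is at most $e^{-\varepsilon^2m/18}+me^{-\varepsilon^4m/288}$.

Let $\psi$ be the convolution of the uniform densities on $[0,1]$ and $[0,\varepsilon]$. It is bounded by $1$ and has Lipschitz constant $1/\varepsilon$. By (8), $\|\psi-\psi_h\|$ lies between $2(1-\varepsilon)\min\{h,1\}$ and $2\min\{h,1\}$. Put
$$v(x)=|A|^{-1}\sum_{i\in A}\psi(x-4i).$$
For $h\le2$, different summands do not interact, and $\|v-v_h\|=\|\psi-\psi_h\|$. For $h>2$, the $i$th summand of $v$ meets the $i'$th summand of $v_h$ for at most one value of $i-i'$, which is nonzero. Hence $\int\min(v,v_h)\le\varepsilon$, and $\|v-v_h\|\ge2(1-\varepsilon)$.

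Now take $m=\lceil m_0/(\sigma\ell)\rceil$ and $u(x)=v(x/\ell)/\ell$. ∎

**THEOREM 3.** *For every unimodal $f$ and $0<\eta\le1/2$ there is a positive continuous density $g$ such that $M'=\{g(\cdot-\theta);\ \theta\in[0,1]\}$ is an $\eta$-copy of $M$ and*
$$|g(x\pm h)-g(x)|\le C_\eta\,\omega(h)\,g(x),\qquad x\in\mathbb R,\ \ 0\le h\le1. \tag{9}$$
*The constant $C_\eta$ depends only on $\eta$. Consequently $n(M',a/2)\ge S(a)/(96C_\eta^2)$ for all $a>0$, and Corollary 1 holds for this copy too.*

**PROOF.** Take $\varepsilon=\eta/8$ and $\Lambda=10m_0/\sigma$. Consider the $2J$ blocks $[2r\Lambda,(2r+1)\Lambda]$, $0\le r<2J$. Let $u^{(j)}$ be the density of Lemma 7 for $\ell=h_j$, translated into the block with $r\equiv j \pmod{2J}$. The function
$$U=\tfrac12\sum_jw_ju^{(j)}$$
is continuous and has integral $\sigma$.

Let $0<h\le1$. The triangle inequality gives $\|U-U_h\|\le\varphi(h)\le\omega(h)$. The $2J$ consecutive terms singled out in Lemma 6 lie in different blocks, so their contributions to the norm add. Therefore
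$$\|U-U_h\|\ge(1-\varepsilon)\big(\varphi(h)-2\varepsilon\omega(h)\big)-2\varepsilon\omega(h)\ge(1-6\varepsilon)\,\omega(h).$$

Let $b(x)=\frac\tau2e^{-\tau|x|}$ with $\tau=1/(4J\Lambda)$, and define
$$g=(1-\varepsilon)U+\big(1-(1-\varepsilon)\sigma\big)\,b .$$
Since $J\ge1/\varepsilon$, we have $\tau\le\varepsilon\sigma$. Concavity gives $\omega(h)\ge2\sigma h$, so $\|b-b_h\|\le\tau h\le\varepsilon\omega(h)$. It follows that $(1-8\varepsilon)\omega(h)\le\|g-g_h\|\le\omega(h)$.

To prove (9), note first that $|b(x\pm h)-b(x)|\le2\tau h\,b(x)\le\omega(h)b(x)$. Next, Lemma 7 gives $|U(x\pm h)-U(x)|\le3\sigma\omega(h)/(2\varepsilon^2)$. This difference vanishes unless $|x|\le1/\tau$, and there $g(x)\ge\varepsilon\tau/(2e)$. The ratio $\sigma/\tau=40Jm_0$ depends only on $\eta$, so (9) follows.

By (9), $K(Q_s,Q_t)\le C_\eta^2d^2(s,t)$ for all $s,t$. Lemma 2 gives the bound on $n(M',a/2)$, and the proof of Corollary 1 applies with these constants. ∎

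*An application.* The example of Dacunha-Castelle (1978) discussed by Yatracos owes its entropy to a singularity at the origin. A unimodal density with that singularity is
$$f(x)=\frac{c_\alpha}{|x|\,\log^{1+\alpha}(1/|x|)},\qquad 0<|x|\le e^{-1-\alpha},\quad\alpha>0 .$$
For small $h$ we have $\omega(h)=2\{(1+\alpha)/\log(2/h)\}^\alpha$. Hence $H(a)\asymp a^{-1/\alpha}$ and $a_n\asymp n^{-\alpha/(2\alpha+1)}$.

This rate is too slow for $f$ itself. The function $f-f_h$ changes sign once, so $d$ is twice the Kolmogorov distance between distribution functions. The minimum Kolmogorov distance estimator thus has error $O_P(n^{-1/2})$, uniformly in $\theta$. By Theorem 3, however, there is a translation family with the same distances within a factor $1-\eta$ whose minimax rate is exactly $n^{-\alpha/(2\alpha+1)}$. The faster rate is therefore not a consequence of the approximate distances, even together with the translation structure.

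## 6. Further remarks

**6.1.** Exact distances can force a better power of $n$. Let $f$ be uniform on $[0,1/3]$, so that $d(s,t)=\min\{6|s-t|,2\}$ on $[0,1]$ and $S(a)\asymp a^{-2}$. For each $\eta>0$, Theorem 3 and Lemma 1 give a copy with rate $n^{-1/2}$.

Now take a copy with $\eta=0$, and let $s<t\le s+1/3\le1$. Equality in the triangle inequality forces $q_t$ to lie between $q_s$ and $q_{s+1/3}$ almost everywhere. The last two densities have disjoint supports. Hence $(q_t-q_s)_+$ is carried by $\{q_s=0\}$, and
$$d(s,t)/2\le h^2(s,t)\le d(s,t),$$
where $h$ is the Hellinger distance of Section 4. Near the right endpoint use $t-1/3$ instead; for $|s-t|\ge1/3$ the bounds are immediate. The copy thus has bounded Hellinger dimension. The estimators of Le Cam (1973) converge at rate $n^{-1/2}$ in $h$, and so at rate $1/n$ in $d$.

**6.2.** In Theorem 3 the inequality $K(Q_s,Q_t)\le C\,d^2(s,t)$ holds for all pairs. This cannot be achieved for a general $M$. It would make $d$ equivalent to the Hellinger distance of the copy, which is Hilbertian. But a totally bounded family can contain rescaled Hamming cubes of all dimensions, and the cube of dimension $k$ embeds in Hilbert space only with distortion at least $\sqrt k$ (Enflo, 1969). This is why the proof of Theorem 1 controls the divergence on just one ball at each scale.
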